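# A SHORT PROOF OF THE EIGENVALUE THEOREM FOR A BRAMBLE–PASCIAK-LIKE PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar, Gould, Stoll, and Wathen described the eigenvalues of a saddle-point matrix preconditioned by a nonsingular block-triangular matrix whose (2,2) block is that of the original matrix divided by $1+\nu$, where $\nu\neq0,-1$. We give a shorter proof of their theorem, using one block row operation and the orthogonality of the nullspace of a matrix to its row space. The proof gives the dimension of every eigenspace and needs neither symmetry nor definiteness. It confirms the published count at $1+\nu$, read as a geometric multiplicity, when the constraint matrix has full row rank, and supplies a missing term otherwise. The same row operation gives the characteristic polynomial.

**Key words.** saddle-point problems, preconditioning, quadratic eigenvalue problem, optimization

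**AMS subject classifications.** 65F10, 15A18

## 1. Introduction.

Regularized and interior point methods for constrained optimization lead to saddle-point systems with a nonsingular (2,2) block (see [1] for a survey). Their iterative solution calls for a preconditioner, and the eigenvalues of the preconditioned matrix are the usual guide to its quality.

We consider the matrix and preconditioner

$$K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}\quad\text{and}\quad P=\begin{bmatrix}A_0&B^T\\ 0&-\mu^{-1}C\end{bmatrix},\qquad \mu=1+\nu\neq0, \tag{1}$$

where $A,A_0\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times m}$, and $\nu\in\mathbb R$. Throughout, $A_0$ and $C$ are nonsingular, $B$ has rank $r$, and the columns of $Z\in\mathbb R^{n\times(n-r)}$ form a basis of $\ker B$. Eigenvalues and eigenvectors may be complex. We write $W=B^TC^{-1}B$ and

$$\begin{aligned}Q(\lambda)&=(\lambda-\mu)(\lambda A_0-A)-\mu(\lambda-1)W\\ &=\lambda^2A_0-\lambda\bigl(A+\mu(A_0+W)\bigr)+\mu(A+W).\end{aligned} \tag{2}$$

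The preconditioner $P$ was introduced by Dollar, Gould, Stoll, and Wathen [4] to connect the method of Bramble and Pasciak [2] with that of Forsgren, Gill, and Griffin [5]. Their main spectral result [4, Theorem 4.2] concerns $\nu\ne0,-1$. It states that if $\mu$ occurs $j$ times as an eigenvalue of the reduced pencil $Z^TAZ-\lambda Z^TA_0Z$, then it occurs $j$ times as an eigenvalue of $P^{-1}K$, and that the other eigenvalues solve $Q(\lambda)x=0$. We know of no proof other than theirs. The case $\nu=0$ is due to Simoncini [8]. Greif, Liesen, and Ramme [7] have recently analyzed lower triangular preconditioners of Bramble–Pasciak type for positive definite $A$ and full-rank $B$.

In section 2, we prove the theorem in a sharper form, without using any result from the literature. In section 3, we draw some consequences, and show by example that the count must be read as a geometric multiplicity and must be increased when $r<m$. Section 2 does not depend on section 3.

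## 2. The eigenvalues of $P^{-1}K$.

As in the proof in [4], we count linearly independent eigenvectors. The eigenspace of $P^{-1}K$ at $\lambda$ is the nullspace of $\lambda P-K$.

**THEOREM 2.1.** *Let $K$ and $P$ be as in* (1), *with $A_0$ and $C$ nonsingular and $\nu\neq0,-1$. Let $j=\dim\ker Z^T(A-\mu A_0)Z$, with $j=0$ if $r=n$. Then the eigenspace of $P^{-1}K$*

- *at any $\lambda\neq\mu$ has the same dimension as $\ker Q(\lambda)$;*
- *at $\mu=1+\nu$ has dimension $j+m-r$, which is $j$ when $B$ has full row rank.*

*Proof.* For every $\lambda$,

$$\begin{bmatrix}(\lambda-\mu)I&\mu(\lambda-1)B^TC^{-1}\\0&I\end{bmatrix}
\underbrace{\begin{bmatrix}\lambda A_0-A&(\lambda-1)B^T\\-B&(1-\lambda/\mu)C\end{bmatrix}}_{\lambda P-K}
=\begin{bmatrix}Q(\lambda)&0\\-B&(1-\lambda/\mu)C\end{bmatrix}. \tag{3}$$

If $\lambda\ne\mu$, the first factor and $(1-\lambda/\mu)C$ are nonsingular, so $\lambda P-K$ and $Q(\lambda)$ have the same nullity.

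The null vectors of $\mu P-K$ are the pairs $(Zu,y)$ with $(A-\mu A_0)Zu=\nu B^Ty$. Since $\operatorname{range}(\nu B^T)=\ker Z^T$, such a $y$ exists exactly when $u$ lies in the $j$-dimensional space $\ker Z^T(A-\mu A_0)Z$, and it is then unique up to the $(m-r)$-dimensional space $\ker B^T$. ∎

The proof in [4] is also elementary, and it makes the same distinction between $\lambda=\mu$ and $\lambda\neq\mu$, as the statement itself does. For $\lambda=\mu$, it introduces a second basis $Y$, for the range of $B^T$, and expands $x$ in the basis $[Y\ \ Z]$. It then transforms the first block equation into two equations and uses one of them to recover $y$. The equality $\operatorname{range}B^T=\ker Z^T$ makes the second basis, the transformation, and the recovery unnecessary. For $\lambda\ne\mu$, it expresses $y$ as a rational function of $\lambda$, substitutes, and clears denominators. The polynomial identity (3) replaces these steps. It also gives the converse, that every root $\lambda\neq\mu$ of $\det Q(\lambda)$ is an eigenvalue of $P^{-1}K$.

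The ingredients are classical. Identity (3) is Schur complement elimination without denominators, and a related row operation, independent of $\lambda$, appears in [5] (see also [4, equation (12)]). For symmetric blocks, the number $j+m-r$ is the nullity in the known inertia formula for a bordered matrix; see Chabrillac and Crouzeix [3] and Gould [6].

## 3. Using the identity.

Taking determinants in (3) gives the algebraic multiplicities.

**COROLLARY 3.1.** *If $A_0$ and $C$ are nonsingular and $\nu\ne-1$, then*

$$(\lambda-\mu)^n\det(\lambda I-P^{-1}K)=(\lambda-\mu)^m\,\frac{\det Q(\lambda)}{\det A_0}. \tag{4}$$

*Proof.* Identity (3) does not require $\nu\neq0$. Take its determinant and divide by $\det P=(-\mu)^{-m}\det A_0\det C$. ∎

For $\nu=0$ we have $Q(\lambda)=(\lambda-1)(\lambda A_0-A-W)$. Thus $P^{-1}K$ has $m$ unit eigenvalues together with the $n$ eigenvalues of $A_0^{-1}(A+W)$, which is Simoncini's result as stated in [4, Theorem 4.1].

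### 3.1. $B$ rank deficient.

The statement in [4] allows $r<m$ but omits the term $m-r$, which accounts for the eigenvectors $(0,y)$ with $B^Ty=0$. In that case $j$ is only a lower bound. For example, take

$$n=m=2,\qquad A=A_0=C=I,\qquad B=\operatorname{diag}(1,0),\qquad \nu=1.$$

Then $K$ is nonsingular and the only reduced eigenvalue is $1$, so $j=0$. Nevertheless, $z=(0,0,0,1)^T$ satisfies $Kz=2Pz$.

### 3.2. $A_0$ definite or indefinite.

Suppose that $A$ is symmetric and that $H=\operatorname{diag}(A_0,\nu\mu^{-1}C)$ is symmetric and positive definite, as required for the conjugate gradient method of [4]. As observed there,

$$HP^{-1}K=\begin{bmatrix}A+\mu W&-\nu B^T\\-\nu B&\nu C\end{bmatrix}$$

is symmetric, so $P^{-1}K$ is diagonalizable. The reduced pencil is also diagonalizable, because $Z^TA_0Z$ is positive definite. Hence, in this setting, the count $j+m-r$ holds for algebraic multiplicities as well.

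Without definiteness, the algebraic version is false even as a lower bound. Take $B=[0\ \ 0\ \ 1]$, $C=1$, $\nu=1$, and

$$A_0=\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix},\qquad A=\begin{bmatrix}0&2&-1\\2&-1&0\\-1&0&2\end{bmatrix}.$$

With $t=\lambda-2$ and $Z$ the first two columns of the identity,

$$\det Z^T(\lambda A_0-A)Z=-t^2,\qquad \det(\lambda P-K)=\tfrac12\,t\,(t^3-2t^2-2t+1).$$

So $K$ is nonsingular, and $\mu=2$ is a double eigenvalue of the reduced pencil but a simple eigenvalue of $P^{-1}K$. Both geometric multiplicities equal one, as Theorem 2.1 predicts.

### 3.3. $C$ small and positive definite.

In [4, Corollary 4.3], the theorem is applied with $A_0=G+\mu W$ and $\|C\|\to0$, a limit that arises in interior point methods. For this choice, (2) becomes

$$Q(\lambda)=(\lambda-\mu)(\lambda G-A)+\mu\,p(\lambda)W,\qquad p(\lambda)=\lambda^2-(2+\nu)\lambda+1, \tag{5}$$

and (4) gives the limit of the whole spectrum.

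**COROLLARY 3.2.** *Fix $A$, $B$, $G$, and $\nu\neq-1$, with $r>0$ and $Z^TGZ$ nonsingular. Let $\|C\|\to0$ through symmetric positive definite matrices for which $A_0=G+\mu W$ is nonsingular. Then, counted with algebraic multiplicity,*

- *$r$ eigenvalues of $P^{-1}K$ tend to each of the two roots $\frac12\bigl(2+\nu\pm\sqrt{\nu^2+4\nu}\bigr)$ of $p$;*
- *$n-r$ tend to the eigenvalues of $(Z^TGZ)^{-1}Z^TAZ$; and*
- *$m-r$ tend to $\mu$.*

*Counts are added when limits coincide.*

*Proof.* The reduced eigenvalues do not depend on the basis $Z$, so we may take $U=[Y\ \ Z]$ orthogonal. Then $U^TWU=\operatorname{diag}(S,0)$, where $S=(BY)^TC^{-1}BY$. If $\sigma$ is the smallest nonzero singular value of $B$, then $\|S^{-1}\|\le\|C\|/\sigma^2\to0$ in the spectral norm. Put $D=\operatorname{diag}(S^{-1},I)$. For fixed $\lambda$, (5) gives

$$DU^TQ(\lambda)U\to\begin{bmatrix}\mu p(\lambda)I&0\\ *&(\lambda-\mu)Z^T(\lambda G-A)Z\end{bmatrix},\qquad DU^TA_0U\to\begin{bmatrix}\mu I&0\\ *&Z^TGZ\end{bmatrix},$$

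where the blocks marked $*$ are independent of $C$. Dividing the determinants and using (4), we find for each $\lambda\neq\mu$ that

$$\det(\lambda I-P^{-1}K)\to(\lambda-\mu)^{m-r}\,p(\lambda)^r\,\det\bigl(\lambda I-(Z^TGZ)^{-1}Z^TAZ\bigr).$$

Both sides are monic polynomials of degree $n+m$. Their coefficients therefore converge, and so do their roots. ∎

The hypothesis on $Z^TGZ=Z^TA_0Z$ holds whenever $A_0$ is positive definite, as is assumed in [4].

The statement in [4] sorts the eigenvalues $\lambda\neq\mu$ according to whether the vector $x\in\ker Q(\lambda)$ satisfies $Bx=0$. If it does, then (5) gives $Ax=\lambda Gx$. If instead $\|x\|=1$ and $\|Bx\|\ge\delta>0$ as $\|C\|\to0$, then $x^*Wx\ge\delta^2/\|C\|$. Since $\lambda$ stays bounded, (5) forces $p(\lambda)\to0$.

The weaker condition $Bx\neq0$ used in [4] does not suffice for this conclusion. Take $B=[1\ \ 0]$, $G=I$, $\nu=1$, and $A=\left[\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right]$. One eigenvalue tends to $3$, which is not a root of $p$. Its vector $x$ has $Bx\ne0$, because $(0,1)^T$ is not an eigenvector of $A$.

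## 4. Conclusions.

We have shown that the eigenvalue theorem of [4] follows from the row operation (3) and the equality $\operatorname{range}B^T=\ker Z^T$. For nonsingular $A_0$ and $C$ and $\nu\neq0,-1$, the argument gives the dimension of every eigenspace, whatever the rank of $B$. The determinant of the same identity covers the case $\nu=0$ and, under the assumptions of Corollary 3.2, describes the spectrum as $C$ tends to zero.

## REFERENCES

[1] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[2] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[3] Y. Chabrillac and J.-P. Crouzeix, *Definiteness and semidefiniteness of quadratic forms revisited*, Linear Algebra Appl., 63 (1984), pp. 283–292.

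[4] H. S. Dollar, N. I. M. Gould, M. Stoll, and A. J. Wathen, *Preconditioning saddle-point systems with applications in optimization*, SIAM J. Sci. Comput., 32 (2010), pp. 249–270.

[5] A. Forsgren, P. E. Gill, and J. D. Griffin, *Iterative solution of augmented systems arising in interior methods*, SIAM J. Optim., 18 (2007), pp. 666–690.

[6] N. I. M. Gould, *On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem*, Math. Programming, 32 (1985), pp. 90–99.

[7] C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, preprint, arXiv:2611.34379, 2026.

[8] V. Simoncini, *Block triangular preconditioners for symmetric saddle-point problems*, Appl. Numer. Math., 49 (2004), pp. 63–80.
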